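# A Semidefinite Strengthening of the Dynamic Bid-Price Bound in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

We derive a semidefinite upper bound on optimal expected revenue that is always at least as tight as Adelman's affine bound and the Lagrangian bound. Arrivals are independent over time, and each class uses at most $L$ resources, in arbitrary integer amounts that fit the initial capacities. As $L$ grows, the new bound exceeds optimal revenue by a factor of at most $(40+o(1))2^L/L$, and a bid-price policy computed from it attains this guarantee. The worst-case factor is $(1+o(1))2^L$ for the affine bound and at least $2^{L-1}$ for the Lagrangian bound. For $L\ge3$, no polynomial-time bound has a factor below $2^L/(2L)$ unless P = NP, so the new factor has optimal order. When the new bound is at least a fixed fraction of the value of all demand, its factor is polynomial in $L$.

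*Subject classifications:* revenue management: network, bid prices; dynamic programming: approximate; programming: semidefinite.

## 1. Introduction

Relaxations of the network revenue management problem supply bid prices for control, and they supply upper bounds against which controls are judged. Adelman (2007) showed that an affine approximation to the value function does both. His Theorem 1 states that

$$z_{\rm LP}\ \ge\ z_{\rm P1}\ \ge\ v^*, \tag{1}$$

where $z_{\rm LP}$ is the standard deterministic bound, $z_{\rm P1}$ is the affine bound, and $v^*$ is the optimal expected revenue. The theorem allows any nonnegative integer consumption matrix, so it covers group bookings and cargo. It does not say how far above $v^*$ the bounds can lie.

Our first purpose is to strengthen (1) in that same generality. We construct a semidefinite program and prove that, if each class uses at most $L$ resources,

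$$z_{\rm LP}\ \ge\ z_{\rm P1}\ \ge\ z_{\rm LR}\ \ge\ z_{\rm SDP}\ \ge\ v^*\ \ge\ \frac{z_{\rm SDP}}{(40+o(1))\,2^L/L}.$$

Here $z_{\rm LR}$ is the Lagrangian bound. The factor does not depend on the capacities, request sizes, fares, horizon, or number of resources. We also prove that $v^*\ge L^{-O(1/\gamma)}z_{\rm SDP}$ for $L\ge2$, where $\gamma$ is the ratio of $z_{\rm SDP}$ to the expected value of all demand.

Our second purpose is to show that this is as far as one can go. The three linear bounds all have worst-case factors of order $2^L$, even when they are a constant fraction of the value of all demand. For fixed $L\ge3$, computing any bound with a factor below $2^L/(2L)$ is NP-hard. Thus the best factor attainable in polynomial time has order $2^L/L$, unless P = NP.

The linear bounds track the inventory of each period separately. Our program also records correlations between acceptance decisions and inventories in *different* periods. The main difficulty is to turn these correlations into decisions that respect the flow of time. We do so by testing each request against one row and one column of a time–inventory grid. Along either line, the noise in the test is dominated by that of a Brownian motion, however long the line is.

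The comparison of worst-case factors is asymptotic in $L$ and concerns multi-unit requests. With unit requests the new bound can still be strictly tighter (Example 1), but we do not improve the known factor $1+L$ for that case. We report no computational experiments.

Earlier work has tightened (1) mainly for unit requests. Tong and Topaloglu (2014) and Vossen and Zhang (2015) give compact forms of the affine program. Topaloglu (2009) introduces the Lagrangian bound, which Kunnumkal and Talluri (2016) show to equal the separable piecewise-linear bound. Zhang et al. (2022) give a product-based refinement, which we do not compare with ours instance by instance. The closest guarantees are those of Ma et al. (2020), whose policy is within a factor $1+L$ for unit requests and $1+(2M-1)L$ for requests of up to $M$ units. Ma et al. (2024) show that $1+L$ is tight against $z_{\rm LP}$ when $L$ is a prime power. Guarantees free of $M$ are known for one resource (Jiang et al. 2022), for requests of at most half the capacity (Dütting et al. 2020), and for the offline problem (Bansal et al. 2012).

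We borrow several ideas. Our price recursion adapts those of Ma et al. (2020) and Jiang (2023). Separating large from small requests is standard for knapsack problems (e.g., Feldman et al. 2021). Treating likely events by Gaussian rounding and unlikely ones by a uniform random assignment follows the algorithms for constraint satisfaction of Charikar et al. (2009) and Makarychev and Makarychev (2014). Our hardness proof starts from Chan (2016).

In §2 we recall the model and the linear bounds. In §3 we develop bid prices that depend on the quantity requested. The semidefinite program and its guarantees are in §4, and §5 gives the worst-case instances and the hardness result.

## 2. Preliminaries

### 2.1. Markov Decision Process Formulation

We use the model of Adelman (2007). Resource $i$ has integer capacity $c_i>0$. Class $j$ pays $f_j>0$ and needs an integer number $a_{i,j}\ge0$ of units of resource $i$. We assume $a_{i,j}\le c_i$, since any other class can never be sold. The set $I_j=\{i:a_{i,j}>0\}$ has at most $L$ elements.

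In period $t=1,\dots,\tau$ at most one customer arrives, independently of the past, and she belongs to class $j$ with probability $p_{t,j}$. Let $R_{t,i}$ be the inventory at the start of period $t$. A class *fits* if $a_{i,j}\le R_{t,i}$ for all $i$. A policy opens some of the classes that fit, and sells to the arriving customer if her class is open. The maximum expected revenue is $v^*$.

We call a pair $\alpha=(t,j)$ a *request* and write $p_\alpha,f_\alpha,a_{i,\alpha},I_\alpha$ for its data. The notation $\beta<\alpha$ means that $\beta$ belongs to a strictly earlier period. For a vector $q$ of opening probabilities, put

$$Z(q)=\sum_\alpha f_\alpha p_\alpha q_\alpha,\qquad z_\infty=\sum_\alpha f_\alpha p_\alpha .$$

Thus $z_\infty$ is the expected value of all demand, which we assume is positive. Constants in $O(\cdot)$ are absolute.

### 2.2. Linear Programming Bounds

The standard bound $z_{\rm LP}$ maximizes $\sum_\alpha f_\alpha x_\alpha$ subject to $0\le x\le p$ and $\sum_\alpha a_{i,\alpha}x_\alpha\le c_i$ for all $i$.

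The affine program **(P1)** chooses, for each $t$, a distribution on pairs $(\vec r,\vec u)$ of integer vectors with $0\le r_i\le c_i$, $u_j\in\{0,1\}$, and $a_{i,j}u_j\le r_i$. Writing $\mathsf E_t$ for its expectation, the program is

$$z_{\rm P1}=\max\sum_{t,j}f_jp_{t,j}\mathsf E_t[u_j],\qquad \mathsf E_1[r_i]=c_i,\quad \mathsf E_{t+1}[r_i]=\mathsf E_t\Big[r_i-\sum_jp_{t,j}a_{i,j}u_j\Big].$$

The next lemma extends one direction of the known compact formulations to integer matrices. An empty maximum is zero.

**Lemma 1.** *Suppose that $0\le q\le1$ and*

$$\sum_{a=1}^{c_i}\max\{q_{t,j}:a_{i,j}\ge a\}\ \le\ c_i-\sum_{s<t}\sum_jp_{s,j}a_{i,j}q_{s,j}\qquad\forall\,t,i. \tag{2}$$

*Then $z_{\rm P1}\ge Z(q)$.*

**Proof.** Fix $t$ and draw $U$ uniformly from $[0,1]$. Set $u_j=1$ if $U\le q_{t,j}$ and $u_j=0$ otherwise, and set $r_i=\max_ja_{i,j}u_j$. The mean of $r_i$ is the left side of (2). Now raise $r_i$ to $c_i$ with the probability that makes its mean equal to the right side. These distributions are feasible for **(P1)** and have value $Z(q)$. □

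A *single-resource policy* for $i$ is a possibly randomized policy for the problem in which only the capacity of $i$ is enforced. We say that $q$ is *implementable at $i$* if such a policy opens class $j$ in period $t$ with probability $q_{t,j}$, for all $t,j$. The Lagrangian bound, in primal form, is

$$z_{\rm LR}=\max\{Z(q):q\text{ is implementable at every }i\}.$$

We measure the harm that a sale of $b$ units does to a later request for $a$ units by

$$w_i(b,a)=\min\Big\{1,\ \frac{b}{c_i-a+1}\Big\},\qquad 1\le a\le c_i .$$

**Lemma 2.** *If a single-resource policy implements $q$ at $i$, then (2) holds for $i$, and*

$$\sum_\alpha a_{i,\alpha}p_\alpha q_\alpha\le c_i, \tag{3}$$

$$\sum_{t,j}p_{t,j}\,w_i(a_{i,j},a)\,\mathsf P(j\text{ is open in period }t,\ R_{t,i}\ge a)\le2\qquad\forall\,a=1,\dots,c_i. \tag{4}$$

**Proof.** Term $a$ on the left of (2) is at most $\mathsf P(R_{t,i}\ge a)$, and the right side is $\mathsf E[R_{t,i}]$. Inequality (3) says that expected sales do not exceed capacity.

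The left side of (4) is the expected total weight $w_i(\cdot,a)$ of the sales made in periods that begin with at least $a$ units. Excluding the last, these sales consume at most $c_i-a$ units in total, so their total weight is below one. The last has weight at most one. □

Lemmas 1 and 2 give $z_{\rm P1}\ge z_{\rm LR}$.

## 3. Generalized Bid Prices

### 3.1. Prices That Depend on Quantity

Fix a set $J$ of requests, and reject all others. We compute a price $V_{t,i}(b)$ for $b$ units of resource $i$ by backward recursion from $V_{\tau+1,i}\equiv0$. For $\alpha=(t,j)\in J$, set

$$V_\alpha=\sum_{i\in I_\alpha}V_{t+1,i}(a_{i,\alpha}),\qquad \pi_\alpha=(f_\alpha-V_\alpha)^+,$$

and then

$$V_{t,i}(b)=V_{t+1,i}(b)+\sum_{\alpha=(t,j)\in J:\ i\in I_j}p_\alpha\pi_\alpha\,w_i(b,a_{i,\alpha}).$$

These prices are nonincreasing in time and concave in quantity. The *bid-price policy of $J$* accepts $\alpha\in J$ if it fits and $f_\alpha\ge V_\alpha$.

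Define

$$G(J)=\sum_{\alpha\in J}p_\alpha\pi_\alpha,\qquad \kappa(\alpha,\beta)=\sum_{i\in I_\alpha}w_i(a_{i,\beta},a_{i,\alpha}).$$

The *load* that a vector $y$ places on $\alpha$ is

$$\ell_\alpha(J,y)=\sum_{\beta\in J,\ \beta<\alpha}\kappa(\alpha,\beta)\,y_\beta .$$

**Proposition 1.** *The bid-price policy of $J$ earns at least $G(J)$ in expectation. If $0\le y\le p$ and $\ell_\alpha(J,y)\le\ell$ for all $\alpha\in J$, then*

$$G(J)\ \ge\ \frac1{1+\ell}\sum_{\alpha\in J}f_\alpha y_\alpha .$$

**Proof.** Unrolling the recursion gives $V_\beta=\sum_{\alpha\in J,\,\alpha>\beta}\kappa(\alpha,\beta)p_\alpha\pi_\alpha$. Let $N_\beta$ indicate a sale to $\beta$. Such a sale earns $\pi_\beta+V_\beta$, so total revenue equals

$$\sum_{\alpha\in J}\pi_\alpha\Big[N_\alpha+p_\alpha\sum_{\beta<\alpha}\kappa(\alpha,\beta)N_\beta\Big].$$

If $\pi_\alpha>0$, then $\mathsf E[N_\alpha]=p_\alpha\mathsf P(\alpha\text{ fits})$. If $\alpha$ does not fit, at least $c_i-a_{i,\alpha}+1$ units of some $i\in I_\alpha$ have been sold, and so $\sum_{\beta<\alpha}\kappa(\alpha,\beta)N_\beta\ge1$. Hence the bracket has expectation at least $p_\alpha$, which proves the first claim. For the second,

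$$\sum_{\beta\in J}f_\beta y_\beta\le\sum_{\beta\in J}y_\beta(\pi_\beta+V_\beta)\le G(J)+\sum_{\alpha\in J}p_\alpha\pi_\alpha\ell_\alpha(J,y)\le(1+\ell)G(J).\qquad\square$$

It remains to find valuable sets $J$ with small load. Because $G$ is computable, we can always draw several sets and keep the one with the largest $G$.

### 3.2. Random Labels

Let $B_\alpha=\{i:a_{i,\alpha}>c_i/2\}$ and $S_\alpha=I_\alpha\setminus B_\alpha$. Suppose that resource $i$ is labeled *large* or *small*. A request *agrees* with the label large if $i\notin S_\alpha$, and with the label small if $i\notin B_\alpha$. If $i\in I_\alpha$ and both $\alpha$ and $\beta$ agree with the label of $i$, then

$$w_i(a_{i,\beta},a_{i,\alpha})\le 2a_{i,\beta}/c_i. \tag{5}$$

Indeed, under the label small we have $c_i-a_{i,\alpha}+1>c_i/2$. Under the label large, $a_{i,\beta}$ is either zero or greater than $c_i/2$.

The next result tolerates a violation of capacity by a factor $L$ at no first-order cost. We will need this slack in §4.

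**Proposition 2.** *Suppose that $0\le x\le p$ and $\sum_\alpha a_{i,\alpha}x_\alpha\le Lc_i$ for all $i$. In polynomial time, one can draw a random set $J$ such that*

$$\sum_\alpha f_\alpha x_\alpha\le\big(2^L+O(1.9^L)\big)\,\mathsf E[G(J)].$$

**Proof.** Let $\bar\kappa(\alpha,\beta)=\sum_{i\in I_\alpha}2a_{i,\beta}/c_i$. The hypotheses give

$$\bar\kappa(\alpha,\beta)\le2L,\qquad \sum_\beta\bar\kappa(\alpha,\beta)x_\beta\le2L^2,\qquad \sum_{\beta:\,i\in B_\beta}x_\beta\le2L. \tag{6}$$

If every resource is labeled, then (5) gives $\kappa\le\bar\kappa$ among the requests that agree with all labels.

Put $d=\lfloor L/6\rfloor$. Say that $\beta$ *covers* $\alpha$ if $B_\beta\cap S_\alpha=\emptyset$ and $|B_\alpha\setminus B_\beta|\le d$. Call $\alpha$ *heavy* if the requests that cover it have total $x$-value above $2^{-d}$, and *light* otherwise.

*Step 1: Heavy requests.* Make each $\beta$ a *seed*, independently, with probability $1-\exp(-x_\beta/(2L^2))$. Label large every resource in $B_\beta$ for a seed $\beta$. In addition, label each resource large independently with probability $1/7$. Label the remaining resources small. Let $J_1$ consist of the requests that agree with all labels.

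Fix a heavy $\alpha$. By (6), with probability at least $1/e$ no seed has $B_\beta\cap S_\alpha\ne\emptyset$. Some seed covers $\alpha$ with probability at least $2^{-d}/(4L^2)$. These events concern disjoint sets of requests, so they are independent. Given both, at most $d$ resources of $B_\alpha$ still need the label large, and so $\alpha\in J_1$ with probability at least $7^{-d}(6/7)^L$.

By (6), $x$ places load at most $2L^2$ on each member of $J_1$. Since $14^{1/6}\cdot7/6<1.82$, Proposition 1 yields

$$\sum_{\alpha\text{ heavy}}f_\alpha x_\alpha\le(1+2L^2)\,4eL^2\,14^{d}(7/6)^L\,\mathsf E[G(J_1)]=O(1.82^L)\,\mathsf E[G(J_1)].$$

*Step 2: Light requests.* Label the resources by independent fair coins, and let $J_0$ consist of the requests that agree with all labels. Put $y_\alpha=2^{|I_\alpha|-L}x_\alpha$, so that $y_\alpha\mathsf P(\alpha\in J_0)=2^{-L}x_\alpha$.

Fix a light $\alpha$ and condition on $\alpha\in J_0$. A request $\beta$ can belong to $J_0$ only if $B_\beta\cap S_\alpha=S_\beta\cap B_\alpha=\emptyset$. In that case $B_\alpha\setminus B_\beta$ is disjoint from $I_\beta$, and

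$$y_\beta\,\mathsf P(\beta\in J_0\mid\alpha\in J_0)=2^{|I_\alpha\cap I_\beta|-L}x_\beta\le2^{-|B_\alpha\setminus B_\beta|}x_\beta .$$

By (6), the requests that cover $\alpha$ contribute at most $2L\,2^{-d}$ to the conditional mean of $\ell_\alpha(J_0,y)$. The others contribute at most $2L^2\,2^{-d}$. The conditional mean is therefore at most $\varepsilon^2$, where $\varepsilon=2L\,2^{-d/2}$.

Let $J_2=\{\alpha\in J_0:\ell_\alpha(J_0,y)\le\varepsilon\}$. Markov's inequality and Proposition 1 give

$$\mathsf E[G(J_2)]\ge\frac{1-\varepsilon}{1+\varepsilon}\,2^{-L}\sum_{\alpha\text{ light}}f_\alpha x_\alpha .$$

Here $2^L\varepsilon=O(L\,2^{11L/12})=O(1.9^L)$. If $\varepsilon\le1/2$, adding the two estimates shows that the better of $J_1$ and $J_2$ has the required property.

Only finitely many $L$ have $\varepsilon>1/2$. For these we use $J_0$, since (6) and Proposition 1 give $\sum_\alpha f_\alpha x_\alpha\le(1+2L^2)2^L\,\mathsf E[G(J_0)]$. □

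Taking $x$ optimal for the standard program shows, in particular, that

$$z_{\rm LP}\le\big(2^L+O(1.9^L)\big)\,v^*. \tag{7}$$

We will see in §5 that the term $2^L$ cannot be reduced, even for $z_{\rm P1}$.

## 4. Semidefinite Approximation

### 4.1. Formulation

We represent events by vectors, and probabilities of intersections by inner products. The vector $\mathbf 1$ stands for the sure event. The vector $o_{t,j}$ stands for the event that class $j$ is open in period $t$. For $1\le t\le\tau+1$, the vector $h_{t,i,a}$ stands for the event $R_{t,i}\ge a$. We fix $h_{t,i,0}=\mathbf 1$, $h_{1,i,a}=\mathbf 1$ for $a\le c_i$, and $h_{t,i,a}=0$ for $a>c_i$.

Let $\mathcal V$ be the collection of all these vectors. To express inclusion of events, write $x\preceq y$ for the conditions

$$\langle x,y\rangle=\|x\|^2,\qquad 0\le\langle y-x,z\rangle\le\langle y-x,\mathbf 1\rangle\quad\forall\,z\in\mathcal V .$$

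The program is

$$\textbf{(SDP)}\qquad z_{\rm SDP}=\max\sum_{t,j}f_jp_{t,j}\|o_{t,j}\|^2$$

subject to

$$\|\mathbf 1\|^2=1,\qquad 0\preceq x\preceq\mathbf 1\qquad\forall\,x\in\mathcal V, \tag{8}$$

$$h_{t,i,a}\preceq h_{s,i,b}\qquad\forall\,i,\ s\le t,\ b\le a\le c_i, \tag{9}$$

$$o_{t,j}\preceq h_{s,i,b}\qquad\forall\,i,j,\ s\le t,\ b\le a_{i,j}, \tag{10}$$

and, for all $t\le\tau$, $i$, and $1\le a\le c_i$,

$$\|h_{t,i,a}\|^2-\|h_{t+1,i,a}\|^2=\sum_jp_{t,j}\langle o_{t,j},\,h_{t,i,a}-h_{t,i,a+a_{i,j}}\rangle, \tag{11}$$

$$\langle o_{t,j},\,h_{t,i,a}-h_{t+1,i,a}\rangle\ge p_{t,j}\langle o_{t,j},\,h_{t,i,a}-h_{t,i,a+a_{i,j}}\rangle\qquad\forall\,j. \tag{12}$$

The objective and constraints are linear in the Gram matrix of $\mathcal V$. Constraint (11) is Adelman's flow-balance constraint for the basis function that indicates $r_i\ge a$. Inventory falls below $a$ exactly when an open class $j$ arrives while $a\le R_{t,i}<a+a_{i,j}$. Constraint (12) says that, on the event that $j$ is open, inventory falls below $a$ at least as often as class $j$ alone makes it do so.

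### 4.2. Relationship with the Linear Bounds

Run an optimal policy, and take each vector to be the indicator of its event in $L^2(\mathsf P)$. Then (8)–(10) express true inclusions. Constraints (11) and (12) hold because the arrival in period $t$ is independent of the inventory and the open set. The objective equals $v^*$, so $z_{\rm SDP}\ge v^*$.

**Lemma 3.** *Given a feasible solution of* **(SDP)**, *put $q_\alpha=\|o_\alpha\|^2$. For each $i$, some single-resource policy implements $q$ and satisfies*

$$\mathsf P(j\text{ is open in period }t,\ R_{t,i}\ge a)=\langle o_{t,j},h_{t,i,a}\rangle\qquad\forall\,t,j,a. \tag{13}$$

*Hence $z_{\rm LR}\ge z_{\rm SDP}$.*

**Proof.** For $r=0,\dots,c_i$, let

$$\mu_t(r)=\langle h_{t,i,r}-h_{t,i,r+1},\mathbf 1\rangle,\qquad \mu_{t,j}(r)=\langle h_{t,i,r}-h_{t,i,r+1},o_{t,j}\rangle .$$

By (8) and (9), $0\le\mu_{t,j}(r)\le\mu_t(r)$. By (10), $\mu_{t,j}(r)=0$ for $r<a_{i,j}$. We may therefore open $j$ in state $r$ with probability $\mu_{t,j}(r)/\mu_t(r)$, where $0/0=0$.

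The law of $R_{1,i}$ is $\mu_1$. If $R_{t,i}$ has law $\mu_t$, then (13) holds for $t$ by telescoping, and (11) shows that $R_{t+1,i}$ has law $\mu_{t+1}$. Thus (13) holds for every $t$. Taking $a=0$ shows that the policy implements $q$. □

The improvement can be strict even with unit requests.

**Example 1.** Take three resources of capacity one and three classes with fare one, using $\{1,2\}$, $\{2,3\}$, and $\{1,3\}$. Class $t$ arrives surely in period $t$, so $v^*=1$. Opening each class with probability $1/2$ is implementable at every resource, and $z_{\rm LP}=z_{\rm P1}=z_{\rm LR}=3/2$.

Now let classes $s<t$ share resource $i$. Constraint (12) gives $\langle o_{s,s},h_{s+1,i,1}\rangle\le0$, and (10) gives $o_{t,t}\preceq h_{s+1,i,1}$. Together with (8), this makes the three vectors $o_{t,t}$ orthogonal. Since $\langle o_{t,t},\mathbf 1\rangle=\|o_{t,t}\|^2$, Bessel's inequality yields $\sum_t\|o_{t,t}\|^2\le1$. Hence $z_{\rm SDP}=1$.

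### 4.3. Performance Guarantees

We now construct a set $J$ from a feasible solution of **(SDP)**. Let $\bar\Phi$ be the standard normal tail function, and let $\eta(\delta)=-\delta\ln\delta-(1-\delta)\ln(1-\delta)$. Fix parameters

$$\theta\ge5/2,\qquad 8\bar\Phi(\theta)\le\delta<1/2 .$$

Draw a standard Gaussian vector $\zeta$ in the span of $\mathcal V$. Let $\mathcal A_i$ be the set of positive entries $a_{i,j}$ in row $i$. For $a\in\mathcal A_i$, call the cell $(t,i,a)$ *guarded* if

$$\langle\zeta,h_{t,i,a}\rangle>\theta+\tfrac12 .$$

Independently of $\zeta$ and of one another, resources are labeled large with probability $\delta$, labeled small with probability $\delta$, and otherwise left unlabeled.

Consider a request $\alpha=(t,j)$ and a resource $i\in I_\alpha$. If $i$ is labeled, $\alpha$ *passes* at $i$ when it agrees with the label. If $i$ is unlabeled, $\alpha$ passes at $i$ when both of the following hold.

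- *Row test.* The cell $(s,i,a_{i,j})$ is guarded for every $s\le t$.
- *Column test.* Every guarded cell $(t,i,a)$ satisfies $\langle o_\alpha,h_{t,i,a}\rangle\ge q_\alpha/(4\theta+2)$.

Let $J$ consist of the requests with $q_\alpha>0$ that pass at all of their resources. The row of a later request crosses the column of an earlier one, and this controls the load.

**Lemma 4.** *Put $y_\beta=p_\beta q_\beta$. For every outcome of the construction and every $\alpha\in J$, we have $\ell_\alpha(J,y)\le(8\theta+4)L$.*

**Proof.** Fix $i\in I_\alpha$ and write $a=a_{i,\alpha}$. If $i$ is labeled, it contributes at most $2$ to the load, by (3) and (5).

Suppose that $i$ is unlabeled, and let $\beta=(s,k)\in J$ be an earlier request that uses $i$. The cell $(s,i,a)$ is guarded, by the row test of $\alpha$. The column test of $\beta$ then gives $q_\beta\le(4\theta+2)\langle o_\beta,h_{s,i,a}\rangle$. The contribution of $i$ is therefore at most

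$$(4\theta+2)\sum_{s,k}p_{s,k}\,w_i(a_{i,k},a)\,\langle o_{s,k},h_{s,i,a}\rangle\le2(4\theta+2),$$

by (4) and (13). □

Next we show that requests that are often open are likely to pass. We use the following form of the inequality of Anderson (1955). If $X$ and $Y$ are independent centered Gaussian vectors and $K$ is convex and symmetric about the origin, then $\mathsf P(X+Y\in K)\le\mathsf P(X\in K)$.

**Lemma 5.** *If $q_\alpha>0$, then*

$$\mathsf P(\alpha\in J)\ge\frac16\exp\Big(-\frac{(2\theta+1)^2}{2q_\alpha}-L\eta(\delta)\Big).$$

**Proof.** Write $\alpha=(t,j)$ and $q=q_\alpha\le1$. Decompose $\zeta=\xi\,o_\alpha/\sqrt q+\zeta^\perp$, where $\xi$ is standard normal and $\zeta^\perp$ is independent of $\xi$ and orthogonal to $o_\alpha$. For any vector $h$,

$$\langle\zeta,h\rangle=\xi\sqrt q\,\frac{\langle o_\alpha,h\rangle}{q}+\langle\zeta^\perp,h\rangle. \tag{14}$$

*Step 1: The noise.* Fix $i\in I_\alpha$. Consider the row $\{h_{s,i,a_{i,j}}:s\le t\}$ and the column $\{h_{t,i,a}:a\in\mathcal A_i\}$. By (9), any two vectors $h,h'$ in the same family satisfy $\langle h,h'\rangle=\min\{\|h\|^2,\|h'\|^2\}$. Within a family, the variables $\langle\zeta,h\rangle$ thus have the joint law of a standard Brownian motion observed at the times $\|h\|^2\le1$.

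By the reflection principle, $\max_h|\langle\zeta,h\rangle|\ge\theta$ with probability at most $4\bar\Phi(\theta)$. By Anderson's inequality, the same bound holds for $\zeta^\perp$.

Call $i$ *bad* if $|\langle\zeta^\perp,h\rangle|\ge\theta$ for some $h$ in either family. Each $i$ is bad with probability at most $8\bar\Phi(\theta)\le\delta$. The number $N$ of bad resources in $I_\alpha$ is independent of $\xi$, and $\mathsf E[N]\le\delta|I_\alpha|$.

*Step 2: The signal.* Let $F$ be the event $2\theta+\frac12\le\xi\sqrt q\le2\theta+1$. It confines $\xi$ to an interval of length at least $1/2$, so

$$\mathsf P(F)\ge\frac1{2\sqrt{2\pi}}\exp\Big(-\frac{(2\theta+1)^2}{2q}\Big)\ge\frac16\exp\Big(-\frac{(2\theta+1)^2}{2q}\Big).$$

Suppose that $F$ occurs and $i$ is not bad. For $h$ in the row, (10) gives $\langle o_\alpha,h\rangle=q$. Then (14) exceeds $\theta+\frac12$, and the row test holds. For $h$ in the column with $\langle o_\alpha,h\rangle<q/(4\theta+2)$, the first term of (14) is below $\frac12$. That cell is therefore not guarded, and the column test holds.

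*Step 3: The labels.* Condition on a value of $\zeta$ for which $F$ occurs. At a resource that is not bad, $\alpha$ passes with probability at least $1-\delta$. At a bad resource, it passes with probability at least $\delta$. The labels are independent, so Jensen's inequality gives

$$\mathsf P(\alpha\in J\mid F)\ge(1-\delta)^{|I_\alpha|}\,\mathsf E\Big[\Big(\frac\delta{1-\delta}\Big)^{N}\Big]\ge e^{-|I_\alpha|\eta(\delta)}\ge e^{-L\eta(\delta)}.\qquad\square$$

Proposition 1 and Lemmas 4 and 5 together show that

$$\mathsf E[G(J)]\ \ge\ \frac{e^{-L\eta(\delta)}}{6\,(1+(8\theta+4)L)}\sum_{\alpha:\,q_\alpha>0}f_\alpha p_\alpha q_\alpha\exp\Big(-\frac{(2\theta+1)^2}{2q_\alpha}\Big). \tag{15}$$

We can now prove the main result.

**Theorem 1.** *There are numbers $\rho_L=40\cdot2^L/L+O(1.92^L)$ such that every instance of §2.1 satisfies*

$$z_{\rm LP}\ \ge\ z_{\rm P1}\ \ge\ z_{\rm LR}\ \ge\ z_{\rm SDP}\ \ge\ v^*\ \ge\ z_{\rm SDP}/\rho_L .$$

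*From an optimal solution of* **(SDP)**, *one can draw in polynomial time a set whose bid-price policy earns at least $z_{\rm SDP}/\rho_L$ in expectation.*

**Proof.** The first four inequalities are (1), Lemmas 1–3, and the opening paragraph of §4.2. For the last, take an optimal solution and call $\alpha$ *frequent* if $q_\alpha\ge40/L$ and *rare* otherwise.

For the frequent requests, use (15) with $\theta=5/2$ and $\delta=1/20$. These values are admissible because $8\bar\Phi(5/2)<0.0497$. Moreover $\eta(1/20)<0.2$, and $(2\theta+1)^2/(2q_\alpha)=18/q_\alpha\le0.45L$. Since $e^{0.65}<1.916$,

$$\sum_{\alpha\text{ frequent}}f_\alpha p_\alpha q_\alpha\le6(1+24L)e^{0.65L}\,\mathsf E[G(J)]=O(1.92^L)\,\mathsf E[G(J)].$$

For the rare requests, put $x_\alpha=(L/40)p_\alpha q_\alpha$, and put $x_\alpha=0$ for the frequent ones. Then $x\le p$, and (3) gives $\sum_\alpha a_{i,\alpha}x_\alpha\le Lc_i$. Proposition 2 supplies a set $J'$ with

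$$\sum_{\alpha\text{ rare}}f_\alpha p_\alpha q_\alpha\le\frac{40}L\big(2^L+O(1.9^L)\big)\,\mathsf E[G(J')].$$

Adding the two inequalities gives $z_{\rm SDP}\le\rho_L\,\mathsf E[\max\{G(J),G(J')\}]$. By Proposition 1, the policy of the better set earns at least this expectation. □

A different choice of parameters gives a much smaller factor when the relaxation serves a fixed share of demand.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $L\ge2$ and $\gamma=z_{\rm SDP}/z_\infty$. From an optimal solution of* **(SDP)**, *one can draw in polynomial time a set whose bid-price policy earns at least $L^{-C/\gamma}z_\infty$ in expectation. In particular, $v^*\ge L^{-C/\gamma}z_{\rm SDP}$.*

**Proof.** Take $\theta=5/2+\sqrt{2\ln L}$ and $\delta=1/(20L)$. These are admissible because $\bar\Phi(a+b)\le\bar\Phi(a)e^{-b^2/2}$ for $a,b\ge0$.

Both $(2\theta+1)^2$ and $L\eta(\delta)$ are $O(\ln L)$, and $q\ge e^{-1/q}$ on $(0,1]$. Hence (15) gives

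$$\mathsf E[G(J)]\ge\sum_\alpha f_\alpha p_\alpha L^{-C/q_\alpha}$$

for some absolute $C\ge3$, where a term with $q_\alpha=0$ is zero. The function $q\mapsto L^{-C/q}$ is convex on $[0,1]$ because $C\ln L\ge2$. Jensen's inequality, with weights $f_\alpha p_\alpha/z_\infty$, completes the proof. □

### 4.4. Computation

The size of **(SDP)** is polynomial in the horizon, the number of classes, and the total capacity, as is that of the Lagrangian program. Its Gram matrix has entries in $[0,1]$. As is customary, we regard such programs as solvable in polynomial time and disregard the arbitrarily small numerical error. Our inequalities concern exact optimal values.

The dependence on capacity can be removed. Retain $h_{t,i,a}$ only for $a\in\mathcal A_i$, and impose (8)–(10) on the retained vectors. Replace (11) and (12) by (2), (3), and (4) for $a\in\mathcal A_i$, with $q_\alpha=\|o_\alpha\|^2$ and with the probability in (4) read as $\langle o_{t,j},h_{t,i,a}\rangle$. The left side of (2) is convex and has at most $|\mathcal A_i|$ distinct nonzero terms, so this program has size polynomial in the binary input.

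By Lemmas 1–3, its value lies between $z_{\rm SDP}$ and $z_{\rm P1}$. The proofs in §4.3 use only the retained constraints. The revenue guarantees of Theorems 1 and 2 therefore hold for this smaller program as well.

## 5. Worst-Case Results

We address two questions. Do the linear bounds already have the guarantees of §4.3? Can any tractable bound do substantially better? One construction answers both in the negative.

### 5.1. A Family of Instances

A *scheme* consists of $n_{\rm P}$ *pools* $\nu$ and $n_{\rm S}$ *stages* $\sigma$, each with a rank $g_\nu$ or $g_\sigma$ in $\{1,\dots,D\}$. Stage $\sigma$ has a weight $\omega_\sigma\in(0,1]$ and two sets of pools, $S_\sigma$ and $B_\sigma$, with $|S_\sigma|+|B_\sigma|\le L$. We require

$$g_\nu\ge g_\sigma\quad\text{for }\nu\in S_\sigma,\qquad g_\nu<g_\sigma\quad\text{for }\nu\in B_\sigma. \tag{16}$$

For $x\in[0,1]^{n_{\rm P}}$, define

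$$Q_\sigma(x)=\prod_{\nu\in S_\sigma}x_\nu\prod_{\nu\in B_\sigma}(1-x_\nu),\qquad Q^*=\max_x\sum_\sigma\omega_\sigma Q_\sigma(x).$$

By multilinearity, the maximum is attained at a 0–1 point.

Given an integer $k>n_{\rm S}$, we build an instance as follows. Pool $\nu$ contains $m_\nu=k^{2(D-g_\nu)+1}$ resources, each of capacity $K=k^{2D}$. The stages occur in order of rank, and stage $\sigma$ lasts $\tau_\sigma=k^{2(D-g_\sigma)+2}$ periods.

In each period of stage $\sigma$, one customer arrives and offers the fare $\omega_\sigma/\tau_\sigma$. She picks one resource uniformly and independently from each pool in $S_\sigma\cup B_\sigma$. She asks for one unit of each resource picked from $S_\sigma$, and for all $K$ units of each resource picked from $B_\sigma$. Thus $z_\infty=\sum_\sigma\omega_\sigma$.

**Lemma 6.** *With $\lambda=n_{\rm S}/k$, this instance satisfies*

$$(1-L\lambda)Q^*\le v^*\le Q^*+\frac{n_{\rm P}}k,\qquad z_{\rm P1}\ge\frac{z_\infty}{1+\lambda},\qquad z_{\rm LR}\ge\frac{1-\lambda}2\,z_\infty .$$

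**Proof.** If stage $\sigma$ uses pool $\nu$, it picks a given resource of that pool $k^{2(g_\nu-g_\sigma)+1}$ times in expectation. This is at most $K/k$ if $\nu\in S_\sigma$, and at most $1/k$ if $\nu\in B_\sigma$. Hence the total expected demand for any resource is at most $\lambda K$. By Markov's inequality, its total demand reaches $K$ with probability at most $\lambda$.

*Step 1: The linear bounds.* For the constant vector $q=1/(1+\lambda)$, the left side of (2) is at most $qK$ and the right side is at least $K-q\lambda K=qK$. Lemma 1 gives the bound on $z_{\rm P1}$.

For $z_{\rm LR}$, fix a resource, label it by a fair coin, and sell it only to classes that agree with the label. An agreeing class can fail to fit only if past demand has reached $K$, an event independent of the coin. So in every period, each class that uses the resource both agrees and fits with probability at least $(1-\lambda)/2$. By further randomization, we can open every class with exactly this probability.

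*Step 2: The lower bound on $v^*$.* Let $x$ be a 0–1 maximizer. Accept every customer who fits and whose stage has $Q_\sigma(x)=1$. Each resource is then sold only in single units or only whole. A customer's picks are independent of the past, so she fails to fit with probability at most $L\lambda$.

*Step 3: The upper bound on $v^*$.* Fix any policy. Call a resource *touched* once any of it has been sold. Let $X_\nu$ be the touched fraction of pool $\nu$ when all stages of rank at most $g_\nu$ have ended.

Call a sale in stage $\sigma$ *fresh* if it uses a previously untouched resource from some pool $\nu\in S_\sigma$, and charge the sale to that resource. Each resource is charged at most once. By (16), the fare is at most $1/\tau_\sigma\le1/(km_\nu)$. Fresh sales therefore earn at most $n_{\rm P}/k$ in total.

Any other sale requires all picks from $S_\sigma$ to be touched and all picks from $B_\sigma$ to be untouched. Given the past, this has probability $Q_\sigma(x(t))$, where $x(t)$ lists the current touched fractions. These fractions never decrease. So (16) implies $x_\nu(t)\le X_\nu$ for $\nu\in S_\sigma$ and $x_\nu(t)\ge X_\nu$ for $\nu\in B_\sigma$. Thus $Q_\sigma(x(t))\le Q_\sigma(X)$ on every sample path. The expected revenue from these sales is at most $\mathsf E[\sum_\sigma\omega_\sigma Q_\sigma(X)]\le Q^*$. □

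### 5.2. The Linear Bounds

**Theorem 3.** *For every $L\ge1$ and $\varepsilon>0$, there is an instance with*

$$z_\infty=2^L,\qquad z_{\rm P1}\ge2^L-\varepsilon,\qquad z_{\rm LR}\ge2^{L-1}-\varepsilon,\qquad v^*\le1+\varepsilon .$$

**Proof.** Take a complete binary tree of depth $L$. Its leaves are the stages, with weight one and ranks $1,\dots,2^L$ from left to right. Its internal nodes are the pools, each with the rank of the last leaf in its left subtree. Put an ancestor $\nu$ of $\sigma$ in $S_\sigma$ if $\sigma$ lies in its left subtree, and in $B_\sigma$ otherwise. Then (16) holds.

The number $Q_\sigma(x)$ is the probability of reaching leaf $\sigma$ by a walk that turns left at $\nu$ with probability $x_\nu$. Hence $Q^*=1$. Apply Lemma 6 with $k$ large. □

Together with (7), this shows that the worst-case factor of **(P1)** is $(1+o(1))2^L$ and that of the Lagrangian bound has order $2^L$. On these instances both bounds are nearly half of $z_\infty$ or more. Neither Theorem 1 nor Theorem 2 can therefore hold with a linear bound of §2.2 in place of $z_{\rm SDP}$.

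### 5.3. All Tractable Bounds

For a collection of Boolean constraints, let $\mathrm{val}$ be the largest fraction that one assignment satisfies. We use the following result of Chan (2016). For every $L\ge3$ and $\varepsilon>0$, given constraints on at most $L$ variables each, it is NP-hard to distinguish $\mathrm{val}\ge1-\varepsilon$ from $\mathrm{val}\le2L/2^L+\varepsilon$.

**Theorem 4.** *Fix $L\ge3$ and $\rho<2^L/(2L)$. Unless* P = NP, *no polynomial-time algorithm returns a number $z$ with $v^*\le z\le\rho v^*$ on every instance in which each class uses at most $L$ resources. This holds even when capacities are written in unary.*

**Proof.** Choose $\varepsilon\in(0,1)$ with $\rho(2L/2^L+3\varepsilon)<(1-\varepsilon)^2$, and take a collection of constraints as in Chan's theorem. Split each constraint into its at most $2^L$ satisfying assignments, viewed as mutually exclusive conjunctions. Give each conjunction weight one over the number of constraints. The total weight is at most $2^L$, and the best assignment satisfies weight $\mathrm{val}$.

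We would like to place positive literals in $S_\sigma$ and negative literals in $B_\sigma$, but (16) requires the former to have the higher ranks. We arrange this by a multiscale averaging argument, of the kind used by Feige et al. (2017).

Fix an integer $d$ with $2^LL/\sqrt d\le\varepsilon$, and let $D=2^d$. For each variable $l$ and each $g\in\{1,\dots,D\}$, create a pool $(l,g)$ of rank $g$. For each conjunction, consider the following experiment.

1. Choose a depth uniformly from $\{0,\dots,d-1\}$, and a uniformly random dyadic interval $T\subseteq\{1,\dots,D\}$ at that depth. Let $T^-$ and $T^+$ be its lower and upper halves.
2. For each positive literal $l$, independently choose $g$ uniformly from $T^+$ and put $(l,g)$ in $S_\sigma$.
3. For each negative literal $l$, independently choose $g$ uniformly from $T^-$ and put $(l,g)$ in $B_\sigma$.

Create one stage for each conjunction and each outcome. Its rank is $\min T^+$, and its weight is the weight of the conjunction times the probability of the outcome. Then (16) holds. Giving every copy of a variable its value in an optimal assignment shows that $Q^*\ge\mathrm{val}$.

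Conversely, fix $x$, and let $\bar x_l(T)$ be the average of $x_{(l,g)}$ over $g\in T$. Along a uniformly random nested chain of dyadic intervals, these averages form a martingale in $[0,1]$. Its $d$ squared increments have total expectation at most one. The two halves of $T$ deviate from $\bar x_l(T)$ by the same absolute amount, so

$$\mathsf E\,|\bar x_l(T^\pm)-\bar x_l(T)|\le1/\sqrt d .$$

Given $T$, a conjunction contributes its weight times

$$\prod_{l\text{ positive}}\bar x_l(T^+)\prod_{l\text{ negative}}\big(1-\bar x_l(T^-)\big)$$

to $\sum_\sigma\omega_\sigma Q_\sigma(x)$. Replacing $T^\pm$ by $T$ changes the expected product by at most $L/\sqrt d$. After the replacement, the weighted sum is the expected weight satisfied when each variable $l$ is independently true with probability $\bar x_l(T)$. This is at most $\mathrm{val}$. Therefore $Q^*\le\mathrm{val}+\varepsilon$.

Now build the instance of §5.1 with $k=\lceil\max\{Ln_{\rm S},n_{\rm P}\}/\varepsilon\rceil$. Since $L$ and $D$ are constants, the horizon, the capacities, and the numbers of resources and classes are all polynomial in the input size. Lemma 6 gives

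$$(1-\varepsilon)\,\mathrm{val}\le v^*\le\mathrm{val}+2\varepsilon .$$

In the first case of Chan's theorem, $z\ge(1-\varepsilon)^2$. In the second, $z\le\rho(2L/2^L+3\varepsilon)<(1-\varepsilon)^2$. So $z$ distinguishes the two cases. □

Theorems 1 and 4 place the best polynomial-time factor between $\tfrac12\cdot2^L/L$ and $(40+o(1))\,2^L/L$, unless P = NP. The exact constant remains open.
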